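# Distortion as an Exponent: The Memory–Traffic Trade-off of Attention on Gaussian KV Caches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Long-context inference often keeps a compressed key-value (KV) cache in fast memory and uses it to decide which exact tokens to fetch from a slower store. We determine how many tokens must be fetched. Our setting has independent Gaussian keys, values and queries with bounded spectra, $T\to\infty$ tokens, head dimension $\ln^2T\ll d\le T$, and logits of standard deviation $\beta\sqrt{2\ln T}$. With $b$ bits of fast memory per key channel, capturing almost all of the attention mass takes $T^{\gamma+o(1)}$ tokens, where
$$\gamma=1-\min(\beta,1)^2\,\bigl(1-D(b)\bigr)$$
and $D(b)$ is the normalized distortion of query-weighted reverse water-filling. For $\beta\ge1$, the exponent is the distortion itself. The lower bound holds for every encoder. It persists if the decoder first consults a store with unlimited computing power, sending $o(d)$ bits and receiving about as many bits as the fetched tokens occupy. We also find the largest attention mass that can be captured below the threshold, and the optimal division of memory among heads. When the fetched addresses occupy $o(d)$ bits, we find the exact threshold for reproducing the attention output.

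## I. Introduction

Rate-distortion theory prescribes how to spend bits once a distortion measure has been chosen. For a Gaussian source under a quadratic measure, the prescription is transform coding with reverse water-filling [2]. Whether a quadratic measure is the right one depends on how the signal will be used.

Laus et al. [1] address this question for the KV cache of a transformer. They expand the attention error to second order in white quantization noise, and obtain a quadratic measure in which key channels are weighted by the queries that read them. Their method, Attention-Aware Transform Coding (AATC), applies reverse water-filling to this measure.

The expansion requires small logit errors. To single out a few tokens among $T$, however, Gaussian logits need a standard deviation of order $\sqrt{\ln T}$. At a fixed bit rate, the logit errors then diverge with the context length. The expansion also says nothing about codes that treat many tokens jointly. It therefore remains to decide whether attention-aware water-filling describes a true limit at long contexts, and of what.

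We show that, in the Gaussian model, it gives the exact exponent of the memory traffic. Suppose the compressed cache is used to select tokens that are then fetched exactly. For sharp attention, a normalized distortion $D$ means that $T^{D+o(1)}$ tokens must be fetched, and no other use of the same memory does better.

Under Assumptions 1 and 2 below, our contributions are the following.

- We characterize the trade-off between memory, traffic and captured attention mass, at every $\beta>0$ and for any fixed number of heads (Theorem 1).
- The converse allows arbitrary joint encoders and arbitrary interaction with the store, within the traffic budget and with $o(d)$ bits sent by the decoder.
- When $T^\gamma\ln T=o(d)$, we find the exact memory needed for vanishing relative output error. For $\beta<1$, we find the whole error curve (Theorem 2).
- We show that eviction, token-wise transform coding and one round of fetches attain these limits.

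## II. Related Work

### A. KV Cache Compression

Quantization methods such as KIVI [3] and AATC [1] compute attention from the compressed cache alone. SparQ [4], Quest [5] and InfiniGen [6] use approximate scores to select tokens and then read those tokens exactly. Calver [7] retains the exact cache as a fallback. Shortlisting with quantized vectors is standard in similarity search, and so is weighting the quantizer by the query covariance [8]. Our scheme belongs to this family. What is new is the exact law and the proof of optimality.

### B. Theoretical Analyses of the KV Cache

Space bounds for approximate attention [9]–[11] and the minimax analysis of [12] concern a summary with no later access to the cache. Bhandari et al. [13] separate query-dependent from query-independent reading of stored bits. Haverbeck et al. [14] study running time after preprocessing. To our knowledge, none of these gives an exact relation between resident bits and fetched tokens.

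### C. Source Coding and Search

The closest results concern identification from compressed databases [15]–[17], including two-stage versions with a shortlist [18]. There, each record is encoded separately. For a flat spectrum, our exponent is the one that the identification formulas suggest at low signal-to-noise ratio.

Our interactive model is the asymmetric communication model of [19], with a long first message added. Without that message, Andoni, Indyk and Pătraşcu [20] show that near-neighbor search needs either a long request or a reply of nearly linear size. We obtain the exact exponent of the reply as a function of the first message's rate.

The proof borrows several ideas. The removal of dense balls follows Andoni and Razenshteyn [21]. Gaussian behavior of typical projections goes back to Sudakov [22], and a related principle underlies the communication bound of Chakrabarti and Regev [23]. Hadar et al. [24] prove that interaction does not help in estimating a correlation. Steps 2 and 3 of our converse are a weighted large-deviation counterpart of that fact.

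## III. Preliminaries

### A. Transform Coding

Let $\lambda\in[0,\Lambda]$ be a random variable with mean one, describing a spectrum. Reverse water-filling at level $\theta>0$ gives the distortion and rate
$$D=\mathbb E\min(\lambda,\theta),\qquad R=\tfrac12\,\mathbb E\log_2^+(\lambda/\theta).\tag{1}$$
This defines a continuous decreasing function $R(D)$ on $(0,1]$, with inverse $D(b)$. One has $D(b)\le4^{-b}$, with equality for a flat spectrum.

### B. Attention and the KV Cache

We consider a fixed number $L$ of heads, each with $T$ key-value pairs of dimension $d$. We call these pairs *entries*. The head index $\ell$ is suppressed when possible.

**Assumption 1 (Gaussian cache).** All keys, values and queries are independent centered Gaussian vectors. Within a head, keys have covariance $\Sigma_K$, values are identically distributed, and the query has invertible covariance $\Sigma_Q$.

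Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $\Sigma_Q^{1/2}\Sigma_K\Sigma_Q^{1/2}$, scaled to have mean one. A change of coordinates that preserves inner products up to scale gives
$$q\sim N(0,I_d),\qquad k_i\sim\mu:=N\bigl(0,\operatorname{diag}(\lambda_c)/d\bigr).\tag{2}$$
We write $v_i$ for the value after the output projection, scaled so that $\mathbb E\|v_i\|^2=1$. With $u=\sqrt{2\ln T}$, the scores, weights and output are
$$s_i=\langle q,k_i\rangle,\qquad a_i=\frac{e^{\beta us_i}}{Z},\qquad Z=\sum_je^{\beta us_j},\qquad o=\sum_ia_iv_i .$$
For a set $\mathcal S$, put $a(\mathcal S)=\sum_{i\in\mathcal S}a_i$.

**Assumption 2 (Long context).** We let $T\to\infty$ with $\ln^2T=o(d)$ and $d\le T$. In each head, $\beta_\ell>0$ is fixed, the $\lambda_c$ are at most a constant $\Lambda$, and their empirical distribution converges. The covariance of $v_i$ has operator norm at most $\Lambda/d$.

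We write $R_\ell$ for the function (1) of the limiting spectrum of head $\ell$.

### C. Compression with Access to a Store

**Definition 1.** A *$(b,\gamma)$-scheme* has three phases. All parties have shared randomness and unlimited computing power.

1. *Encoding.* The whole cache is mapped to a message $M$ of at most $bTd$ bits.
2. *Lookup.* The decoder knows $M$ and the queries, and the store knows the cache. They exchange any number of messages. In total, the decoder sends $o(d)$ bits and receives at most $T^{\gamma+o(1)}d$ bits.
3. *Answer.* For each head, the decoder outputs either a list $\mathcal L_\ell$ of at most $T^{\gamma+o(1)}$ tokens to fetch, or an estimate $\hat o_\ell$.

The *recall* of a list and the *error* of an estimate are
$$\mathrm{Rec}_\ell=\mathbb E\,a(\mathcal L_\ell),\qquad \mathrm{Err}_\ell=\mathbb E\min\Bigl(1,\frac{\|o_\ell-\hat o_\ell\|^2}{\|o_\ell\|^2}\Bigr).$$

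**Remark 1.** The final list does not count toward the $o(d)$ bits. Within its download budget, the lookup phase covers $o(d/\ln T)$ adaptive reads from any data structure of polynomial size, such as hash tables, search graphs or re-encoded copies of the cache. Some limit on the upload is necessary. With $O(d\ln T)$ bits, the decoder could send the queries and let the store compute attention.

## IV. The Memory–Traffic Trade-off

### A. Main Results

**Theorem 1 (Attention mass).** *Let Assumptions 1 and 2 hold, and let $b>0$. Put $\kappa_\ell=\min(\beta_\ell,1)$, suppose that $1-\kappa_\ell^2<\gamma<1$ for every $\ell$, and set*
$$D_\ell=1-\frac{1-\gamma}{\kappa_\ell^2}.$$
*Let $f_1,\dots,f_L\in[0,1]$. A $(b,\gamma)$-scheme with $\liminf\mathrm{Rec}_\ell\ge f_\ell$ for all $\ell$ exists if and only if*
$$\sum_{\ell=1}^Lf_\ell\,R_\ell(D_\ell)\le b.\tag{3}$$
*Necessity holds even if the decoder is given all values for free. Sufficiency needs no lookup phase.*

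For one head, the least exponent at which the recall can tend to one is therefore
$$\gamma^\star=1-\kappa^2\bigl(1-D(b)\bigr).\tag{4}$$

The energy of the output is governed by the squared weights, which doubles $\beta$.

**Theorem 2 (Attention output).** *Let Assumptions 1 and 2 hold, and let $b>0$. Put $\tilde\kappa_\ell=\min(2\beta_\ell,1)$ and $\tilde D_\ell=1-(1-\gamma)/\tilde\kappa_\ell^2$. Suppose that $1-\tilde\kappa_\ell^2<\gamma<1$ for every $\ell$ and that $T^\gamma\ln T=o(d)$. If a $(b,\gamma)$-scheme has $\limsup\mathrm{Err}_\ell\le\varepsilon_\ell\in[0,1]$ for all $\ell$, then*
$$\sum_{\ell=1}^L(1-\varepsilon_\ell)\,R_\ell(\tilde D_\ell)\le b.\tag{5}$$
*Conversely, (5) is sufficient provided each head has $\beta_\ell<1$ or $\varepsilon_\ell=0$.*

**Remark 2.** The condition $T^\gamma\ln T=o(d)$ is mild at common bit rates. For one head with $\beta\ge1/2$ and $b=2$, the critical exponent is at most $1/16$. At that exponent, the condition holds whenever $T\le d^{15}$.

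Complete proofs are in the Appendix.

*Proof sketch of the converse in Theorem 1.* A joint code may say almost nothing about any single key, and yet reveal a key completely after one short reply. We first collect the keys that replies can reveal in bulk into a set $\mathcal H$ that does not depend on the queries. A counting argument charges about $dR(D)$ bits of memory to each member of $\mathcal H$. Being independent of the query, $\mathcal H$ receives only its proportional share of attention.

For a key outside $\mathcal H$, we stop the lookup just before that key would be revealed. Its posterior then splits into pieces of squared radius at least about $D$. On each piece, its score behaves like a known number plus Gaussian noise of variance at least $D$, far into the tails. The exceptional queries are too rare to be exploited with $o(d)$ bits. Hölder's inequality then shows that such a key is unlikely both to be selected and to have a high score.

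### B. Interpretation

*a) Channels.* If $\Sigma_Q$ is diagonal in the principal basis of the keys, the $\lambda_c$ are proportional to the products $w_c\sigma_c^2$ that AATC uses for keys. The continuous form of its key allocation is then optimal within a head, although the logit errors are large. For a flat spectrum and $\beta\ge1$, the rates $1/2$, $1$ and $2$ give exponents $1/2$, $1/4$ and $1/16$.

*b) Tokens.* For one head with $b<R_1(D_1)$, the best recall is $b/R_1(D_1)$. It is attained by keeping that fraction of the keys at rate $R_1(D_1)$ and evicting the rest from fast memory. Coding every key separately at rate $b$ gives recall tending to zero (Remark 3). Below the threshold, the token and channel allocations therefore do not decouple.

*c) Heads.* Each head must reach its own relative distortion $D_\ell$. The optimal allocation equalizes traffic exponents across heads, and their water levels generally differ. The per-layer normalization that Laus et al. add in their implementation has a similar purpose.

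*d) Values.* The optimal schemes spend no fast memory on values.

## V. An Optimal Scheme via Transform Coding

### A. Step 1: Query-Weighted Coding of the Keys

In head $\ell$, we retain a fraction just below $f_\ell$ of the tokens. Each retained key is vector-quantized in the coordinates (2), at a distortion just below $D_\ell$. Keys can be encoded as they arrive.

### B. Step 2: Shortlisting and Exact Attention

The decoder ranks the retained tokens by their approximate scores. To see why (4) arises, take $\beta\ge1$, so that the important tokens have scores near $u$. A unit codeword has correlation $\sqrt{1-D}$ with its key, so these tokens have approximate scores near $u\sqrt{1-D}$. About $Te^{-u^2(1-D)/2}=T^D$ tokens reach that level.

**Algorithm 1 (one head).**

1. Store a codeword $\hat k_i$ for each retained key, and put $e_i=\hat k_i/\|\hat k_i\|$.
2. Let $\mathcal L$ consist of the $\lfloor T^\gamma\rfloor$ retained tokens with the largest $\langle q,e_i\rangle$.
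3. To estimate the output, fetch $\mathcal L$ and return $\hat o=\hat Z^{-1}\sum_{i\in\mathcal L}e^{\beta us_i}v_i$. Here $\hat Z=\mathbb E[Z\mid q]$ if $\beta<1$, and $\hat Z=\sum_{i\in\mathcal L}e^{\beta us_i}$ otherwise.

## VI. Limitations and Future Work

The results are asymptotic, and the factors $T^{o(1)}$ may matter at practical lengths. The model has independent Gaussian tokens and no positional rotation. The quantizer comes from random coding, and we report no experiments.

Two questions remain within the model. For $\beta\ge1$, Theorem 2 locates the threshold for vanishing error but gives only a lower bound below it. Also, the converse does not cover a passive store that is read adaptively on the order of $d/\ln T$ times or more.

## Appendix

Throughout, $c$ and $C$ are positive constants independent of $T$, and "whp" means with probability tending to one. Lemmas 1–4 are stated and proved in Appendix D.

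### A. Proof of Theorem 1: Necessity

Fix $D'_\ell\in(D_\ell,1)$ and put $R'_\ell=R_\ell(D'_\ell)$. By continuity, it suffices to prove
$$\sum_\ell\mathrm{Rec}_\ell\,R'_\ell\le b+o(1).\tag{6}$$
The values and the shared randomness are independent of the keys and queries. Fix them at a realization for which the left side of (6) is at least its average. The scheme is now deterministic. Let $K$ denote all the keys.

After padding, the decoder sends exactly $m=o(d)$ bits, one at a time. The store gives a possibly empty reply after each bit. For a binary string $w$ with $|w|\le m$, let $\Pi_w(K)$ consist of $M$ and all replies the store gives on receiving $w$. This is defined for every $w$ and does not involve the queries. Truncating replies that exceed the budget, we may assume that, given $M$, it takes at most $2^n$ values, where $n=T^{\gamma+o(1)}d$. Let $W$ be the string actually sent.

**Step 1: The keys that can be revealed in bulk.** Let $i$ be an entry of head $\ell$, and let $\pi$ be a value of $\Pi_w$ with positive probability. Let $\Omega(i,w,\pi)\subset\mathbb R^d$ be the set where the density of $k_i$ given $\Pi_w=\pi$, relative to $\mu$, exceeds $2^{dR'_\ell}$. By Markov's inequality,
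$$\mu\bigl(\Omega(i,w,\pi)\bigr)\le2^{-dR'_\ell}.$$
Say that $w$ *reveals* $i$ if $k_i\in\Omega(i,w,\Pi_w(K))$. Let $\mathrm{Rev}(w)$ be the set of entries revealed by some prefix of $w$, including the empty string and $w$ itself.

Put $\Delta=(m+n)(\ln T)/d=T^{\gamma+o(1)}$. Start with $\mathcal H=\mathrm{Rev}(\emptyset)$. While some $w$ has $|\mathrm{Rev}(w)\setminus\mathcal H|\ge\Delta$, take the first such $w$ and add $\mathrm{Rev}(w)$ to $\mathcal H$. The resulting set depends only on $K$, and
$$|\mathrm{Rev}(w)\setminus\mathcal H|<\Delta\quad\text{for every }w.\tag{7}$$

At most $LT/\Delta$ strings are chosen. Consider the record consisting of $M$, the chosen strings, their replies and the set $\mathcal H$. Since $(m+n)LT/\Delta=o(Td)$, there are at most $2^{(b+o(1))Td}$ records.

A fixed record requires each $k_i$ with $i\in\mathcal H$ to lie in a fixed union of at most $1+mLT$ sets $\Omega$. Write $\mathcal H_\ell$ for the part of $\mathcal H$ in head $\ell$. The keys are independent, so the record occurs with probability at most $2^{-d\sum_\ell|\mathcal H_\ell|R'_\ell+o(Td)}$. A union bound shows that $\sum_\ell|\mathcal H_\ell|R'_\ell\le(b+\delta)T$ whp, for each fixed $\delta>0$. Hence
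$$\sum_\ell\mathbb E|\mathcal H_\ell|\,R'_\ell\le(b+o(1))T.\tag{8}$$

**Step 2: Stopping the lookup.** Fix a head and drop its index. For an entry $i$ of this head, define the event
$$E_i=\{i\notin\mathcal H,\ \ i\in\mathcal L\cup\mathrm{Rev}(W)\}.$$
By (7),
$$\sum_i\mathbb P(E_i)\le T^{\gamma+o(1)}.\tag{9}$$

Since $\kappa^2(1-D')<1-\gamma$, we can fix $p\in(1,2]$ with
$$c_0:=(p-1)\Bigl[\frac{1-\gamma}{p}-\kappa^2(1-D')\Bigr]>0.$$
Put $\epsilon=\min(c_0,\kappa^2)/8$. Fix $\alpha\in[\kappa/2,\kappa]$ and put $t=\alpha u$, so that $\epsilon u^2\le t^2/2$. Choose $N$ with $m+\ln^2T\ll N\ll d$.

On $E_i$, let $w$ be the longest prefix of $W$ with $i\notin\mathrm{Rev}(w)$. It exists because $\mathrm{Rev}(\emptyset)\subset\mathcal H$. Partition $E_i$ according to $w$, the next bit of $W$ if $|w|<m$, and the value $\pi$ of $\Pi_w$. Each cell is a product $A\times B$:

- $A$ is the set of query tuples for which the decoder, given the data in $\pi$, sends $w$ and then the specified bit. If $|w|=m$, it must instead send $w$ and list $i$.
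- $B$ is the set of $K$ with $\Pi_w(K)=\pi$, $i\notin\mathcal H$ and $i\notin\mathrm{Rev}(w)$. If $|w|<m$, the specified extension of $w$ must also reveal $i$.

Let $\mathcal T$ be the typical set of Lemma 3. For each cell, define
$$\sigma(\cdot)=\mathbb P\bigl(K\in B,\ k_i\in\cdot\cap\mathcal T\mid\Pi_w=\pi\bigr).$$
On $B$ we have $k_i\notin\Omega(i,w,\pi)$, so $\sigma\le2^{dR'}\mu$. Lemma 3 splits $\sigma$ into regular pieces and a remainder of mass at most $e^{-N}$.

Index the pieces of all cells by $j$. Piece $j$ has normalized law $\nu_j$, center $z_j$ and radius $r_j$, with $D'-o(1)\le r_j^2\le3$. Let $\omega_j$ be its mass multiplied by $\mathbb P(\Pi_w=\pi)$. Let $A_j$ be the subset of $A$ on which this head's query satisfies (16) for $\nu_j$, at both $\tau=t$ and $\tau=pt$. Define a measure $\mathbb Q$ on pairs $(j,q)$ by
$$\int G\,d\mathbb Q=\sum_j\omega_j\,\mathbb E\bigl[\mathbf 1_{A_j}G(j,q)\bigr].$$
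The queries are independent of $K$. Writing $\nu_j(\psi)=\int\psi(q,k)\,\nu_j(dk)$, we therefore have, for every $\psi\ge0$,
$$\int\nu_j(\psi)\,d\mathbb Q\le\mathbb E\bigl[\mathbf 1_{E_i}\mathbf 1_{\mathcal T}(k_i)\,\psi(q,k_i)\bigr].\tag{10}$$
In particular, $\mathbb Q$ has mass at most $\mathbb P(E_i)$.

The probabilities $\mathbb P(\Pi_w=\pi)$ sum over all cells to at most $2^{m+2}$. By Lemmas 3 and 4, the part of $E_i$ discarded in forming $\mathbb Q$ has probability at most
$$\mu(\mathcal T^c)+2^{m+2}\bigl(e^{-N}+4e^{-c\epsilon^2N}\bigr)\le T^{-10}.$$
Consequently,
$$\mathbb P(E_i,\ s_i\ge t)\le\int\nu_j\bigl(\langle q,k\rangle\ge t\bigr)\,d\mathbb Q+T^{-10}.\tag{11}$$

**Step 3: Selected keys rarely have high scores.** Put $x=\langle q,z_j\rangle$ and $Y=\exp(tx+t^2r_j^2/2)$. The function $g_t$ of Lemma 4 is nondecreasing and satisfies $1/g_t(y)\le e^{-ty}+e^{-10tu}$. Markov's inequality and the upper bound in (16) give, on $A_j$,
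$$\nu_j\bigl(\langle q,k\rangle\ge t\bigr)\le\frac{e^{t^2r_j^2/2+\epsilon u^2}}{g_t(t-x)}\le e^{-t^2+\epsilon u^2}\,Y+e^{-8t^2}.\tag{12}$$

Next, $g_{pt}(y)\le e^{pty}+e^{-10ptu}$. The lower bound in (16) therefore gives, on $A_j$,
$$\nu_j\bigl(e^{pt\langle q,k\rangle}\bigr)\ge\tfrac12e^{ptx+p^2t^2r_j^2/2-\epsilon u^2}=\tfrac12Y^pe^{p(p-1)t^2r_j^2/2-\epsilon u^2}.$$
Apply (10) with $\psi=e^{pt\langle q,k\rangle}$ and drop the indicator of $E_i$. Since $\|k\|^2=1+o(1)$ on $\mathcal T$, the right side of (10) is at most $e^{p^2t^2/2+o(u^2)}$. Using $r_j^2\ge D'-o(1)$, we obtain
$$\Bigl(\int Y^pd\mathbb Q\Bigr)^{1/p}\le\exp\Bigl(\frac{pt^2}2-\frac{(p-1)D't^2}{2}+\epsilon u^2+o(u^2)\Bigr).$$
Combine this with (11), (12) and Hölder's inequality. As $t^2/2=\alpha^2\ln T$, the result is
$$\mathbb P(E_i,\ s_i\ge t)\le\mathbb P(E_i)^{1-1/p}\,T^{-\alpha^2+(p-1)(1-D')\alpha^2+4\epsilon+o(1)}+T^{-16\alpha^2}+T^{-10},$$
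uniformly in $i$.

By (9) and concavity, $\sum_i\mathbb P(E_i)^{1-1/p}\le T^{1-(1-\gamma)(p-1)/p+o(1)}$. Summing over $i$ and using $\alpha\le\kappa$ yields, for large $T$,
$$\mathbb E\,\#\{i\in\mathcal L\setminus\mathcal H:\ s_i\ge\alpha u\}\le T^{1-\alpha^2-c_1},\qquad c_1=\min(c_0/3,\kappa^2).\tag{13}$$

**Step 4: Conclusion.** The constant $c_1$ does not depend on $\alpha$, so Lemma 1(b) gives $\mathbb E\,a(\mathcal L_\ell\setminus\mathcal H)\to0$. Lemma 2 gives $\mathbb E\,a(\mathcal H_\ell)=\mathbb E|\mathcal H_\ell|/T+o(1)$. Thus $\mathrm{Rec}_\ell\le\mathbb E|\mathcal H_\ell|/T+o(1)$, and (8) implies (6). ∎

**Remark 3.** Suppose $L=1$ and each key is encoded separately into $bd$ bits, with $b<R_1(D_1)$. Choose $D'$ so that $R'>b$. In Step 1, fix a candidate set $\mathcal H$ and condition on the keys outside it. Only $2^{bd|\mathcal H|}$ messages remain, so the union bound gives $\mathbb E|\mathcal H|=o(T)$. By Step 4, the recall tends to zero.

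### B. Proof of Theorem 1: Sufficiency

Assume (3) and fix $\delta\in(0,1)$. It suffices to attain the recalls $f'_\ell=(1-\delta)f_\ell$, since $\delta$ can then tend to zero slowly. Choose $D'_\ell\in(0,D_\ell)$ and $\delta'>0$ with $\sum_\ell f'_\ell(R_\ell(D'_\ell)+\delta')<b$. Fix a head and retain its first $\lfloor f'T\rfloor$ tokens.

Consider the Gaussian test channel at the water level of $D'$. Its squared error and its information density per channel are averages of $d$ independent terms of bounded variance. They converge in probability to $D'$ and $R(D')$. Shannon's random-coding argument [2, Ch. 10] thus gives a codebook of rate at most $R(D')+\delta'$ for which, whp,
$$\|k_i\|^2=1+o(1),\qquad\|k_i-\hat k_i\|^2\le D'+o(1).\tag{14}$$
Let $\mathcal G$ be the set of retained tokens satisfying (14). By Lemma 2, $\mathbb E\,a(\mathcal G)\to f'$.

Choose $h$ with $\sqrt{1-\gamma}<h<\kappa\sqrt{1-D'}$. The expected number of retained tokens with $\langle q,e_i\rangle\ge hu$ is at most $T^{1-h^2}=o(T^\gamma)$. Whp, Algorithm 1 lists all of them.

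For $i\in\mathcal G$, (14) gives $e_i=\rho_ik_i+e_i^\perp$, where $\rho_i\ge\sqrt{1-D'}-o(1)$, $e_i^\perp\perp k_i$ and $\|e_i^\perp\|\le1$. Given $K$, the variables $s_i$ and $\langle q,e_i^\perp\rangle$ are independent Gaussians. For $\alpha$ close to $\kappa$, it follows that
$$\mathbb P\bigl(s_i\ge\alpha u,\ \langle q,e_i\rangle<hu\mid K\bigr)\le T^{-\alpha^2-(\alpha\sqrt{1-D'}-h)^2+o(1)}.$$
By Lemma 1(b), the tokens of $\mathcal G$ with $\langle q,e_i\rangle<hu$ carry vanishing expected attention. Hence $\liminf\mathrm{Rec}\ge f'$. ∎

### C. Proof of Theorem 2

Fix a head. The weights $\tilde a_i=a_i^2/\sum_ja_j^2$ are the softmax weights at parameter $2\beta$. Put
$$\tilde o=o\Big/\Bigl(\sum_ja_j^2\Bigr)^{1/2}=\sum_i\sqrt{\tilde a_i}\,v_i .$$
Given the keys and the query, $\tilde o$ has the law of $v_1$. Hence $\|\tilde o\|\to1$ in probability.

**Necessity.** Let $\tau=\lfloor T^\gamma\rfloor$. The matrix formed by any fixed $\tau$ values has expected operator norm at most $1+\sqrt{\Lambda\tau/d}$, by Chevet's inequality. Its norm is a $\sqrt{\Lambda/d}$-Lipschitz function of independent standard Gaussians. Since $\tau\ln T=o(d)$, Gaussian concentration and a union bound show that, whp,
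$$\sum_{i\in J}\langle e,v_i\rangle^2\le1+o(1)\quad\text{for all unit }e\text{ and all }|J|\le\tau.\tag{15}$$

Give the decoder all values. Let $e=\hat o/\|\hat o\|$, or any unit vector if $\hat o=0$. Let $\mathcal L$ consist of the $\tau$ tokens with the largest $|\langle e,v_i\rangle|$. By (15), whp every other token has $\langle e,v_i\rangle^2\le2/\tau$.

Let $\mathcal R$ be the set in Lemma 1(a) at parameter $2\beta$. Take $\eta$ so small that $|\mathcal R|=o(\tau)$ whp. The tokens outside $\mathcal R$ contribute a vector of expected squared norm $\mathbb E\,\tilde a(\mathcal R^c)=o(1)$ to $\tilde o$. Applying Cauchy–Schwarz on $\mathcal R\cap\mathcal L$ and on $\mathcal R\setminus\mathcal L$ gives, whp,
$$|\langle\tilde o,e\rangle|\le\sqrt{\tilde a(\mathcal L)}+\sqrt{2|\mathcal R|/\tau}+o(1).$$
The distance from $o$ to $\hat o$ is at least its distance to the line through $e$. Therefore $\mathrm{Err}\ge1-\mathbb E\,\tilde a(\mathcal L)-o(1)$. Theorem 1, at parameters $2\beta_\ell$ and with free values, now gives (5).

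**Sufficiency.** Use the lists of Appendix B for the parameters $2\beta_\ell$ and the recalls $1-\varepsilon_\ell$. Sending their addresses takes $O(T^\gamma\ln T)=o(d)$ bits. The store returns the entries with $O(\ln T)$ bits per coordinate, which whp gives accuracy $T^{-10}$. This rounding is negligible because $\|o\|\ge T^{-1/2}/2$ whp.

The lists do not depend on the values, so
$$\mathbb E\Bigl[\frac{\|o-\hat o\|^2}{\sum_ja_j^2}\Bigm|K,q\Bigr]=1-\tilde a(\mathcal L)+(1-Z/\hat Z)^2\,\tilde a(\mathcal L).$$
As the error is capped at one, it remains to show that $Z/\hat Z\to1$ in probability.

If $\beta<1$, fix $p$ with $1<p<\min(2,\beta^{-2})$. Let $\sigma_q^2=\operatorname{Var}(s_1\mid q)$, which tends to one in probability. The von Bahr–Esseen inequality states that $\mathbb E|\sum X_i|^p\le2\sum\mathbb E|X_i|^p$ for independent centered $X_i$. It gives
$$\mathbb E\bigl[|Z/\hat Z-1|^p\mid q\bigr]\le C\,T^{(p-1)(p\beta^2\sigma_q^2-1)},$$
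which tends to zero in probability.

If $\beta\ge1$, then $\varepsilon=0$ and $\kappa=\tilde\kappa=1$. The lists depend on $\beta$ only through $\kappa$. Appendix B therefore also gives $\hat Z/Z=a(\mathcal L)\to1$. ∎

### D. Auxiliary Lemmas

We work in one head, under Assumptions 1 and 2, with $\kappa=\min(\beta,1)$.

**Lemma 1 (Location of the attention mass).**

*(a) For fixed $\eta\in(0,\kappa)$, let $\mathcal R=\{i:|s_i-\kappa u|\le\eta u\}$. Then $a(\mathcal R)\to1$ in probability. Whp, $|\mathcal R|\le T^{1-\kappa^2+3\eta}$ and $a_i\le T^{\kappa^2-1+3\beta\eta}$ for all $i\in\mathcal R$.*

*(b) Let $\mathcal S$ be any random set of tokens, and let $c>0$. Suppose that, for every fixed $\alpha<\kappa$ close enough to $\kappa$ and all large $T$, $\mathbb E\,\#\{i\in\mathcal S:s_i\ge\alpha u\}\le T^{1-\alpha^2-c}$. Then $\mathbb E\,a(\mathcal S)\to0$.*

*Proof.* Given $q$, the scores are independent $N(0,\sigma_q^2)$, and $\sigma_q\to1$ in probability. The free energy formula of the random energy model [25, Ch. 9] gives, in probability,
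$$\frac{\ln Z(\beta)}{\ln T}\to F(\beta)=1-\kappa^2+2\beta\kappa .$$
Replacing $\sigma_q$ by one changes $\ln Z$ by $o(\ln T)$ whp, so it does not affect this limit. The function $F$ is differentiable, with $F'(\beta)=2\kappa$.

For $h>0$, the mass of $\{s_i>(\kappa+\eta)u\}$ is at most $T^{-2h(\kappa+\eta)}Z(\beta+h)/Z(\beta)$. This tends to zero for small fixed $h$. Using $\beta-h$ treats the lower side. The formula for $Z$ gives the bound on $a_i$. Markov's inequality, with $\mathbb E[|\mathcal R|\mid q]\le T^{1-(\kappa-\eta)^2/\sigma_q^2}$, gives the bound on $|\mathcal R|$.

For (b), take $\alpha=\kappa-\eta$. Then (a) gives $\mathbb E\,a(\mathcal S)\le T^{2\eta+3\beta\eta-c}+o(1)$, and we choose $\eta$ small. ∎

**Lemma 2 (No token is favored in advance).** *If a set $\mathcal S$ of tokens depends only on the keys, then $\mathbb E\,a(\mathcal S)=\mathbb E|\mathcal S|/T+o(1)$, uniformly in $\mathcal S$.*

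*Proof.* Let $\bar a_i=\mathbb E[a_i\mid K]$. By symmetry, $\mathbb E\,T\bar a_1=1$. It suffices to show $\mathbb E(T\bar a_1)^2\le1+o(1)$, since then $\sum_i\mathbb E|\bar a_i-1/T|\to0$.

Take independent queries $q,q'$, and let $\phi,\phi'$ be the corresponding values of $Ta_1$. Then $\mathbb E(T\bar a_1)^2=\mathbb E\,\phi\phi'$. Given $q$ and $q'$, the two standardized score vectors are standard Gaussian in $\mathbb R^T$, with coordinatewise correlation
$$\rho=\frac{\sum_c\lambda_cq_cq'_c}{d\,\sigma_q\sigma_{q'}}.$$
Both $\phi$ and $\phi'$ lie in $[0,T]$ and have conditional mean one. Gaussian hypercontractivity [26] gives
$$\mathbb E[\phi\phi'\mid q,q']\le\|\phi\|_{1+|\rho|}\|\phi'\|_{1+|\rho|}\le T^{2|\rho|}.$$
Given $q$, the variable $\rho\sigma_{q'}$ is centered Gaussian with variance at most $\Lambda/d$. Also $\mathbb P(\sigma_{q'}<1/2)\le e^{-cd}$. Since $\ln T=o(\sqrt d)$, we get $\mathbb E\,T^{2|\rho|}\to1$. ∎

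For the last two lemmas, let $\ln^2T\ll N\ll d$. Call a probability measure $\nu$ *regular*, with center $z$ and radius $r\le\sqrt3$, if $y=k-z$ satisfies $\|y\|\le r$ almost surely and
$$\nu\bigl(\langle y,e\rangle\ge\eta\bigr)\le2e^{-N\eta^2},\qquad\nu\bigl(\|y\|^2\le r^2-\eta\bigr)\le2e^{-N\eta}$$
for all unit vectors $e$ and all $\eta\ge0$.

**Lemma 3 (Regular decomposition).** *Fix $D'\in(0,1)$. There is a set $\mathcal T$, with $\mu(\mathcal T^c)\le Ce^{-c\sqrt d}$ and $|\|k\|^2-1|\le d^{-1/4}$ on $\mathcal T$, that has the following property. Every measure $\sigma\le2^{dR(D')}\mu$ of mass at most one on $\mathcal T$ is a finite nonnegative combination of regular measures, plus a nonnegative remainder of mass at most $e^{-N}$. All radii satisfy $r^2\ge D'-o(1)$, uniformly in $\sigma$.*

*Proof.* Let $\theta$ be the water level of $D'$, and define
$$\jmath(k)=\sum_c\Bigl[\frac12\ln^+\frac{\lambda_c}\theta+\frac{d\,k_c^2}{2\max(\lambda_c,\theta)}\Bigr].$$
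Its mean is $d\,(R(D')\ln2+D'/(2\theta)+o(1))$. Let $\mathcal T$ be the set where $|\|k\|^2-1|\le d^{-1/4}$ and $\jmath\ge\mathbb E\jmath-d^{3/4}$. Bernstein's inequality bounds $\mu(\mathcal T^c)$.

For every $z$,
$$\mathbb E\exp\Bigl(\jmath(k)-\frac{d\|k-z\|^2}{2\theta}\Bigr)\le1 .$$
Indeed, the expectation factors over channels. The factor is one if $\lambda_c>\theta$, and is $\exp(dz_c^2(\lambda_c-\theta)/(2\theta^2))\le1$ otherwise. Hence every ball of radius $r$ satisfies
$$\sigma(\text{ball})\le\exp\Bigl(\frac{d(r^2-D')}{2\theta}+o(d)\Bigr).$$

Let $\sigma'$ be the part of $\sigma$ not yet removed. While its mass $|\sigma'|$ exceeds $e^{-N}$, choose a closed ball for which $\sigma'(\text{ball})e^{-Nr^2}$ is at least half its supremum over all balls. Remove the restriction of $\sigma'$ to that ball as a new piece.

Comparison with the ball of radius $\sqrt2$ about the origin gives $\sigma'(\text{ball})e^{-Nr^2}\ge\frac12|\sigma'|e^{-2N}$. Thus $r^2\le3$, and the piece has mass at least $\frac12e^{-3N}$. The process therefore terminates. Since $N=o(d)$, the bound on balls forces $r^2\ge D'-o(1)$.

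Finally, the cap $\{\|y\|\le r,\ \langle y,e\rangle\ge\eta\}$ lies in a ball of squared radius $r^2-\eta^2$ about $z+\eta e$. The set $\{\|y\|^2\le r^2-\eta\}$ is itself a ball. Near-maximality of the chosen ball gives both regularity inequalities. ∎

**Lemma 4 (Gaussian projections).** *Let $\nu$ be regular with center $z$ and radius $r$, let $0<\tau\le2u$, and fix $\epsilon>0$. Put $g_\tau(x)=\exp\bigl(\tau\max(-10u,\min(x,10u))\bigr)$. For large $T$, uniformly in $\nu$ and $\tau$, the bound*
$$\Bigl|\ln\int g_\tau\bigl(\langle q,k-z\rangle\bigr)\,\nu(dk)-\frac{\tau^2r^2}2\Bigr|\le\epsilon u^2\tag{16}$$
*fails with probability at most $2e^{-c\epsilon^2N}$ over $q\sim N(0,I_d)$.*

*Proof.* Let $\varphi(q)$ be the logarithm in (16). Let $\tilde\nu$ be the probability measure proportional to $g_\tau(\langle q,y\rangle)\,\nu$. Its density relative to $\nu$ is at most $e^{40u^2}$, so
$$\tilde\nu\bigl(|\langle y,e\rangle|\ge\eta\bigr)\le4e^{40u^2-N\eta^2}.$$
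Since $|g_\tau'|\le\tau g_\tau$, we have almost everywhere
$$\|\nabla\varphi\|\le\tau\sup_{\|e\|=1}\int|\langle y,e\rangle|\,d\tilde\nu\le\frac{Cu^2}{\sqrt N}=o(1).$$

For $\|y\|^2\le3$, exponential tilting moves the mean of $\langle q,y\rangle$ to $\tau\|y\|^2\le6u$. Clipping at $\pm10u$ is then negligible, and
$$\mathbb E\,g_\tau(\langle q,y\rangle)=(1+o(1))\,e^{\tau^2\|y\|^2/2}.$$
By regularity, $\|y\|^2\le r^2$ always, and $\|y\|^2\ge r^2-u^{-3}$ with $\nu$-probability $1-o(1)$. Therefore $\ln\mathbb Ee^{\varphi}=\tau^2r^2/2+o(1)$.

A $\xi$-Lipschitz function of a standard Gaussian vector satisfies
$$0\le\ln\mathbb Ee^\varphi-\mathbb E\varphi\le\xi^2/2,\qquad\mathbb P(|\varphi-\mathbb E\varphi|>x)\le2e^{-x^2/(2\xi^2)}.$$
Taking $\xi=Cu^2/\sqrt N$ and $x=\epsilon u^2/2$ proves the lemma. ∎
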